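\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\I}{{\bm{I}}}
\newcommand{\J}{{\bm{J}}}
\newcommand{\Con}{{\bm{C}}}

\newcommand{\mainstatement}{\textsc{KVEviction} is \NP-complete. That is, every
precision has an evaluator, and Problem~\ref{prob:kv} is \NP-complete for every
evaluator. It is also \NP-hard without rounding.}
\newcommand{\formatstatement}{Fix a finite set $\bm{F}\subset\mathbb{Q}$
containing $0$. \textsc{ExactKVEviction} is \NP-complete on the instances whose
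keys and queries have entries in $\bm{F}$. It is also in \NP{} on the instances
with $\varepsilon=0$ and arbitrary keys and queries.}
\newcommand{\equivstatement}{\textsc{ExactKVEviction} is in \NP{} if and only if
\textsc{ExpSum} is in \NP.}

\title{A Direct Proof that KV Cache Eviction is \NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KV cache eviction asks for a subset of the cache on which attention returns
nearly the same output as on the whole. Geh et al.\ showed that deciding whether
such a subset exists is \NP-complete, with the softmax evaluated to finite
precision. Their proof, like the others we know, inherits hardness from balanced
\textsc{Partition}, a special case of eviction whose own hardness comes from a
chain of reductions. This paper removes the chain. We (1) reduce from
\textsc{3SAT} in one step, whose analysis is the evaluation of $|3j-2|$ at
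$j=0,1,2$, and (2) give a verifier in rational arithmetic, so that the whole
proof relies only on Cook's theorem. Separately, we (3) examine the problem at
infinite precision. There we prove hardness, and membership in \NP{} for keys and
queries in any fixed number format. We do not prove membership at infinite
precision for arbitrary rational inputs, which the original argument does not
give either. We show that it is equivalent to certifying the sign of a sum of
exponentials.
\end{abstract}

\section{Introduction}

A transformer can save memory by discarding part of its key-value (KV) cache,
provided that attention over the remaining entries stays close to attention over
all of them. Geh, Chen, Israel, Grover and Van den Broeck~\cite{geh26} turned
this requirement into a decision problem, \textsc{KVEviction}, and their main
theorem states that it is \NP-complete. Closely related hardness results appear
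in~\cite{shi26,zhang26}.

All three papers observe that keeping half of a one-dimensional cache, with
uniform attention and no error, is balanced \textsc{Partition}. The observation
is short because the work lies in the hardness of that special case. The textbook
route to it builds gadgets that turn a formula into a three-dimensional matching
instance, encodes the triples as long binary integers~\cite{garey79}, and then
pads the list so that the two parts can have equal size.

None of these steps is needed. We give the cache one entry for each literal of
the formula, and one coordinate for each pair of literals that must not be
selected together. When a third of the cache is kept, the error in a coordinate
is large exactly when both literals of its pair are kept. The error bound
therefore expresses satisfiability directly.

This paper makes three contributions:
\begin{enumerate}
\item \textbf{We prove hardness by a single reduction from \textsc{3SAT}}, with
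no auxiliary entries and no encoding by large integers. It also gives strong
\NP-hardness (Section~\ref{sec:main} and Appendix~\ref{app:main}).
\item \textbf{We prove membership in \NP{} from one elementary inequality}, for
all rational inputs, under the finite-precision convention of~\cite{geh26}
(Section~\ref{sec:main} and Appendix~\ref{app:main}).
\item \textbf{We identify what is needed to drop that convention}, and drop it
for fixed number formats (Section~\ref{sec:exact} and Appendix~\ref{app:exact}).
The proof of the main theorem does not use this part.
\end{enumerate}

\section{Preliminaries}

We follow the notation of~\cite{geh26} and write $[1..n]=\{1,\dots,n\}$. Rational
numbers are encoded in binary. Absolute values and inequalities of vectors are
coordinatewise.

\textbf{Attention and eviction.} Let $\bK,\bQ,\bV\in\mathbb{Q}^{n\times d}$ have
rows $\mathbf{k}_i,\mathbf{q}_i,\bv_i$, and let
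$s_i=\mathbf{k}_i\cdot\mathbf{q}_n$. If the entries in a nonempty set
$\J\subseteq[1..n]$ are kept, attention returns
\begin{equation}\label{eq:attention}
\bo_\J:=\operatorname{softmax}\bigl([s_i]_{i\in\J}\bigr)\cdot\bV_\J
=\frac{\sum_{i\in\J}e^{s_i}\bv_i}{\sum_{i\in\J}e^{s_i}}.
\end{equation}
The output of the full cache is $\bo:=\bo_{[1..n]}$.

\textbf{Precision.} These outputs are usually irrational. The verifier
of~\cite{geh26} computes the softmax to a number of bits determined by the error
tolerance $\varepsilon$, and then tests the error bound. We make this convention
explicit, leaving both the number of bits and the rounding rule free.

\begin{definition}[Evaluator]\label{def:evaluator}
A \emph{precision} assigns to each input an integer $b\geq2$ that is computable
in polynomial time and polynomially bounded in the input length, for example the
bit length of $\varepsilon$. An \emph{evaluator} for it is a deterministic
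polynomial-time algorithm that, given the input and a nonempty set $\J$, returns
a rational vector $\hat{\bo}_\J$ with $|\hat{\bo}_\J-\bo_\J|\leq2^{-b}$.
\end{definition}

\section{KV Cache Eviction Expresses Satisfiability}\label{sec:main}

In the following problem, taken from~\cite{geh26}, $r$ is the fraction of entries
kept.

\begin{problem}[\textsc{KVEviction}]\label{prob:kv}~\\
\textbf{Input.} $\bK,\bQ,\bV\in\mathbb{Q}^{n\times d}$, a tolerance
$\varepsilon\in\mathbb{Q}^d$, and a rational $r\in(0,1)$.\\
\textbf{Output.} Whether some nonempty $\I\subset[1..n]$ of size
$\lfloor nr\rfloor$ satisfies
\begin{equation}\label{eq:test}
|\bo_\I-\bo|\leq\varepsilon,
\end{equation}
where both outputs are computed by a fixed evaluator.
\end{problem}

The only result we import is that the next problem is
\NP-hard~\cite{cook71,karp72}.

\begin{problem}[\textsc{3SAT}]~\\
\textbf{Input.} A conjunction of $m\geq1$ clauses, each a disjunction of three
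literals, not necessarily distinct.\\
\textbf{Output.} Whether some truth assignment satisfies every clause.
\end{problem}

\begin{theorem}[Geh et al.~\cite{geh26}]\label{thm:main}
\mainstatement
\end{theorem}

\begin{proof}[Proof sketch]
Take one entry for each of the $n=3m$ literal occurrences, make attention
uniform, and keep $m$ entries. For each pair of occurrences that share a clause
or negate each other, give $\bV$ a column equal to $n$ on the pair and $0$
elsewhere. The full output in that column is $2$, and there are three cases.
\begin{center}
\begin{tabular}{lccc}
\toprule
Entries of the pair that are kept & 0 & 1 & 2\\
\midrule
Output after eviction & 0 & 3 & 6\\
Error & 2 & 1 & \textbf{4}\\
\bottomrule
\end{tabular}
\end{center}
Tolerance $3$ thus accepts exactly the consistent choices of one literal per
clause. For membership, the certificate is $\I$, and the softmax weights are
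approximated by reciprocals of a Taylor polynomial. Appendix~\ref{app:main}
contains the complete proof.
\end{proof}

The reduction writes no integer larger than $n$, so the problem is strongly
\NP-hard. This does not follow from the earlier reduction, since balanced
\textsc{Partition} has a pseudo-polynomial algorithm. We next ask what happens
when nothing is rounded.

\section{Rounded vs Exact}\label{sec:exact}

Let \textsc{ExactKVEviction} be Problem~\ref{prob:kv} with \eqref{eq:test} read
as an inequality between real numbers. This is the literal reading of the problem
statement in~\cite{geh26}, and it is \NP-hard by Theorem~\ref{thm:main}.
Membership is a different matter. The error can be arbitrarily close to
$\varepsilon$, so computing it to the precision of $\varepsilon$ does not decide
the inequality. Transcendence theory resolves this when keys and queries come
from a fixed format, such as 32-bit floating point. The values, tolerance and
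ratio may still be arbitrary rationals.

\begin{proposition}\label{prop:format}
\formatstatement
\end{proposition}

For unrestricted inputs, what remains is a question about numbers alone.

\begin{problem}[\textsc{ExpSum}]~\\
\textbf{Input.} Nonzero integers $c_1,\dots,c_t$ and rationals $a_1,\dots,a_t$,
with $t\geq1$.\\
\textbf{Output.} Whether $\sum_{i=1}^t c_ie^{a_i}\geq0$.
\end{problem}

\begin{proposition}\label{prop:equiv}
\equivstatement
\end{proposition}

Both propositions are proved in Appendix~\ref{app:exact}. We know of no proof
that \textsc{ExpSum} is in \NP.

\section{Conclusion}

With uniform attention and a third of the cache kept, one coordinate of the error
bound can forbid any chosen pair of entries. This makes eviction \NP-hard in one
step from \textsc{3SAT}, and a rational approximation of the softmax completes
the proof of \NP-completeness. At infinite precision, the only remaining question
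is whether the sign of a sum of exponentials has a short certificate.

\appendix

\section{Related Work}

The problem and its \NP-completeness are due to Geh et al.~\cite{geh26}, who cite
the hardness of balanced \textsc{Partition} for one direction and
arbitrary-precision algorithms for the other. Shi and Gu~\cite{shi26} prove
\NP-completeness of the zero-error problem when the attention weights are given
as rationals, and include the padding step from ordinary \textsc{Partition}.
Zhang et al.~\cite{zhang26} use balanced \textsc{Partition} to show that
minimizing the Euclidean error is \NP-hard.

Our ingredients are classical. The conflicts between literal occurrences are
those of Karp's reduction to \textsc{Clique}~\cite{karp72}. Using one coordinate
per edge is a standard way to encode independent sets geometrically;
Shenmaier~\cite{shenmaier21} does so for the $\ell_\infty$ median with outliers.
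What we add is the observation that, at ratio $1/3$, the eviction error tests
Karp's conflicts with no further construction. Inequality~\eqref{eq:taylor} below
goes back to Cody, Meinardus and Varga~\cite{cody69}, and subtracting the largest
score is the usual way to stabilize a softmax. \textsc{ExpSum} is an analogue of
the sum-of-square-roots problem, which raises the same difficulty for the
Euclidean traveling salesman problem~\cite{allender09}.

\section{Hardness and Membership}\label{app:main}

\textbf{Theorem~\ref{thm:main}.} \mainstatement

\begin{proof}
\emph{Hardness.} Given a formula with $m$ clauses, number its literal occurrences
from $1$ to $n=3m$. Call a pair of distinct occurrences a \emph{conflict} if they
lie in the same clause or negate each other. The formula is satisfiable if and
only if some set of $m$ occurrences contains no conflict. Indeed, given a
satisfying assignment, choose one true occurrence in each clause. Conversely, $m$
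occurrences without a conflict meet every clause and can all be made true at
once.

Give $\bV$ one column for each conflict $\Con$, equal to $n$ in the two rows of
$\Con$ and $0$ elsewhere. Set $\bK=\bQ=\mathbf{0}$, $r=1/3$ and
$\varepsilon=(3,\dots,3)$. This takes polynomial time. All scores are zero, so
\eqref{eq:attention} is a plain average, and for $|\I|=m$ the error in column
$\Con$ is
\[
\left|\frac{n\,|\I\cap\Con|}{m}-\frac{2n}{n}\right|
=\bigl|\,3\,|\I\cap\Con|-2\,\bigr|.
\]
This equals $4$ if $\Con\subseteq\I$, and is at most $2$ otherwise. Rounding
changes it by at most $2\cdot2^{-b}\leq1/2$. Hence, with or without rounding,
\eqref{eq:test} holds exactly when $\I$ contains no conflict.

\emph{Membership.} The certificate is $\I$. The verifier checks its size, runs
the evaluator twice and compares rationals. It remains to show that an evaluator
exists.

Let $M\geq1$ be the least integer bounding the absolute values of the entries of
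$\bV$. Put $N=b+\lceil\log_2(2nM)\rceil$ and $T(x)=\sum_{k=0}^N x^k/k!$. For
$k>N$, the coefficient of $x^k/k!$ in $e^xT(x)$ is
$\sum_{j=0}^N\binom{k}{j}\geq2^N$. So for $x\geq0$ we have
$e^xT(x)\geq2^N(e^x-T(x))\geq0$, which gives
\begin{equation}\label{eq:taylor}
0\leq\frac{1}{T(x)}-e^{-x}\leq2^{-N}.
\end{equation}
For $i\in\J$, let $x_i=\max_{j\in\J}s_j-s_i\geq0$ and $w_i=1/T(x_i)$, and return
$\hat{\bo}_\J=\sum_{i\in\J}w_i\bv_i\big/\sum_{i\in\J}w_i$. Since $N$ is
polynomially bounded, this takes polynomial time in exact rational arithmetic.
Some $w_i$ equals $1$, and $\sum_{i\in\J}e^{-x_i}(\bv_i-\bo_\J)=0$ by
\eqref{eq:attention}. Therefore
\[
|\hat{\bo}_\J-\bo_\J|
=\frac{\bigl|\sum_{i\in\J}(w_i-e^{-x_i})(\bv_i-\bo_\J)\bigr|}{\sum_{i\in\J}w_i}
\leq n\cdot2^{-N}\cdot2M\leq2^{-b}.\qedhere
\]
\end{proof}

\section{Exact Comparison}\label{app:exact}

Multiplying by the positive denominators of $\bo_\I$ and $\bo$ shows that the
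exact form of \eqref{eq:test} is equivalent to the $2d$ inequalities
\begin{equation}\label{eq:cleared}
\sum_{i\in\I}\sum_{j=1}^n
\bigl(\varepsilon_\ell\pm(v_{i\ell}-v_{j\ell})\bigr)\,e^{s_i+s_j}\geq0,
\qquad \ell\in[1..d].
\end{equation}
The first proof uses Hermite's theorem that $e$ is transcendental, and the
following bound of Cijsouw~\cite{cijsouw74}; see
\cite[Theorem~6(2)]{nesterenko96}. For every algebraic $\beta\neq0$ there is a
constant $\gamma$ such that
\begin{equation}\label{eq:measure}
|f(e^\beta)|\geq\exp\bigl(-\gamma D^2(\log L+D)\bigr)
\end{equation}
whenever $D\geq1$, $L\geq3$, and $f\in\mathbb{Z}[x]$ is a nonzero polynomial of
degree at most $D$ whose coefficients have absolute values summing to at most
$L$.

\medskip\noindent\textbf{Proposition~\ref{prop:format}.} \formatstatement

\begin{proof}
The reduction in Appendix~\ref{app:main} has $\bK=\bQ=\mathbf{0}$, which gives
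the hardness claim. For both membership claims it suffices to decide
\eqref{eq:cleared} in polynomial time, given $\I$.

Suppose the keys and queries have entries in $\bm{F}$. Fix an integer $q\geq1$
with $qxy\in\mathbb{Z}$ for all $x,y\in\bm{F}$, and let $\theta=e^{1/q}$. Each
$qs_i$ is an integer of absolute value $O(d)$. After multiplication by a positive
integer and a power of $\theta$, each sum in \eqref{eq:cleared} becomes
$f(\theta)$. Here $f\in\mathbb{Z}[x]$ is computable in polynomial time, $D=O(d)$,
and $\log L$ is polynomially bounded. If $f=0$, the inequality holds. Otherwise
\eqref{eq:measure} applies with the fixed number $\beta=1/q$. Since
$|f'|\leq DL3^D$ on $[0,3]$, evaluating $f$ at a rational approximation of
$\theta$ with $O(D^2(\log L+D))$ correct bits gives the sign of $f(\theta)$. The
Taylor series of $e^{1/q}$ provides such an approximation in polynomial time.

Suppose instead that $\varepsilon=0$. For each $\ell$, the two inequalities
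\eqref{eq:cleared} say that one sum vanishes. That sum is a Laurent polynomial
over $\mathbb{Q}$ evaluated at the transcendental number $e^{1/q}$, where $q$ is
now a common denominator of the scores. It vanishes exactly when, for each
exponent, the corresponding coefficients add up to zero. There are at most $n^2$
terms, so this can be checked in polynomial time.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:equiv}.} \equivstatement

\begin{proof}
After clearing the denominators of the coefficients and dropping zero terms, each
inequality in \eqref{eq:cleared} is either trivial or an instance of
\textsc{ExpSum}. If \textsc{ExpSum} is in \NP, then $\I$ together with
certificates for these instances is a certificate for \textsc{ExactKVEviction}.

For the converse, we reduce \textsc{ExpSum} to \textsc{ExactKVEviction}. Let
$B=\sum_i|c_i|$ and $A=\max_ia_i+2B$. Take $d=1$, $n=t+3$, $r=1/n$,
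$\varepsilon=1$, all queries equal to $1$, and the key-value pairs
\[
(a_1,2c_1),\ \dots,\ (a_t,2c_t),\quad(A,1),\quad(A,1),\quad(A,-2).
\]
The last three values cancel, so $\bo=2\sum_ic_ie^{a_i}/z$ with $z>e^A$. In
particular $|\bo|\leq2Be^{-2B}<1$. Exactly one entry is kept, and $\bo_\I$ is its
value. Every value other than $1$ has absolute value at least $2$, and so
violates \eqref{eq:test}. The value $1$ satisfies \eqref{eq:test} if and only if
$\bo\geq0$, that is, if and only if $\sum_ic_ie^{a_i}\geq0$.
\end{proof}

\section{Limitations}

Theorem~\ref{thm:main} covers all rational inputs and every polynomial precision.
If the theorem of~\cite{geh26} is instead read with exact real comparison, we
prove its hardness half in full, but its membership half only in the cases of
Proposition~\ref{prop:format}. By Proposition~\ref{prop:equiv}, any proof of the
rest would place \textsc{ExpSum} in \NP.

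Our reduction lets the dimension $d$ grow with the formula, as
Problem~\ref{prob:kv} allows. The reductions from \textsc{Partition} show
hardness already for $d=1$, using exponentially large values, and ours does not
recover that refinement.

\end{document}
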